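\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newdefinition{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}
\title{Almost all finite maximal codes are prefix or suffix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the finite maximal codes, that is, the finite uniquely decodable codes with Kraft sum 1. For every fixed $n\geq 2$, we show that the number of such codes with $m$ words over an $n$-letter alphabet, where $m\equiv 1\pmod{n-1}$, is asymptotically twice the number of maximal prefix codes with $m$ words. In the binary case it equals $\frac{2}{m}\binom{2m-2}{m-1}+O(2.6^m)$. The codes which are neither prefix nor suffix form an exponentially small proportion, and we find the exact upper limit of their exponential growth rate. In particular, Sch\"utzenberger's factorization conjecture, which is false in general, holds for almost all finite maximal codes. We also prove that for every length distribution with $m$ terms and Kraft sum 1, the ratio of prefix codes to all uniquely decodable codes is at least $\exp(-c_n\sqrt m\log^2m)$. Without the condition on the Kraft sum, this ratio is known to be exponentially small for some distributions.
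\end{abstract}

\begin{keyword}
uniquely decodable code\sep prefix code\sep maximal code\sep length distribution\sep Kraft's inequality\sep asymptotic enumeration

\MSC[2020] 94A45\sep 05A16\sep 68R15
\end{keyword}
\end{frontmatter}

\section{Introduction and the results}

Let $X$ be an alphabet with $n\geq 2$ letters. In this paper, a {\it code} is a finite set $C$ of non-empty words over $X$ which is {\it uniquely decodable}: no word has two different factorizations into elements of $C$. A code is {\it prefix} (resp. {\it suffix}) if none of its words is a prefix (resp. suffix) of another one, and it is {\it bifix} if it is both. The {\it length distribution} $L=(a_1,\ldots,a_m)$ of a code lists the lengths of its words, and $\sigma_n(L):=\sum_{i=1}^m n^{-a_i}$ is its {\it Kraft sum}. By the Kraft--McMillan theorem \cite{mcm}, general codes and prefix codes have the same length distributions, namely those with $\sigma_n(L)\leq 1$.

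The Kraft--McMillan theorem does not say how many codes are lost by keeping only the prefix ones. Woryna \cite{w1,w2,w3} measured this loss by the ratio
$$
\rho_{n,L}:=\frac{|PR_n(L)|}{|UD_n(L)|},
$$
where $UD_n(L)$ is the set of all codes with length distribution $L$ and $PR_n(L)$ is the subset of prefix codes. (In those papers a code is a sequence of words rather than a set, which does not change the ratio.) He proved in \cite{w1} that $\rho_{n,L}=1$ only for constant $L$. In \cite{w2}, he showed that for fixed $n$ the infimum of $\rho_{n,L}$ over the distributions with $m$ terms lies between $\exp(-O(m^2))$ and $(1+1/n)^{1-m}$. Its exact value is given in \cite{w2} for $m=2$ and in \cite{w3} for $m=3$.

The small ratios found in these papers come from codes which leave a part of the Kraft sum unused. Here we study the opposite case $\sigma_n(L)=1$, which includes all binary Huffman codes with at least two words. By a theorem of Sch\"utzenberger (see \cite[Section~2.5]{bpr}), a code has Kraft sum 1 if and only if it is {\it maximal}, i.e. not properly contained in a uniquely decodable set, and then every word is a factor of a product of code words. A maximal prefix code is the set of leaves of a full $n$-ary tree. If this tree has $t$ internal nodes, then it has
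\begin{equation}\label{mt}
m=(n-1)t+1
\end{equation}
leaves, and its height is at most $t$. By the Kraft--McMillan theorem, every maximal code with $m$ words therefore satisfies (\ref{mt}) for some $t\geq 1$, and its words have length at most $t$. The integers $m$ and $t$ are related by (\ref{mt}) in all that follows. The number $n$ is fixed, and the constants in the $O$-notation depend only on $n$.

The maximal prefix codes with $m$ words are counted by the Fuss--Catalan number
$$
F_{n,t}:=\frac{1}{(n-1)t+1}\binom{nt}{t}=\Theta\left(t^{-3/2}\gamma_n^t\right),\qquad \gamma_n:=\frac{n^n}{(n-1)^{n-1}}.
$$
No comparable description of all maximal codes is available. The main structural result is the following one, in which a finite set of words is identified with the sum of its elements in the ring $\mathbb Z\langle X\rangle$ of non-commutative polynomials.

\begin{theorem}[Reutenauer \cite{reu}; see also \cite{bpr}, Chapter~14]\label{treu}
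For every finite maximal code $C$ there are $P,S\in\mathbb Z\langle X\rangle$ such that
\begin{equation}\label{fac}
C-1=P(X-1)S.
\end{equation}
\end{theorem}

Sch\"utzenberger's factorization conjecture asserted that $P$ and $S$ can be chosen with coefficients 0 and 1. This is true for prefix codes ($S=1$) and for suffix codes ($P=1$). It would imply that every finite maximal code is {\it commutatively prefix}, i.e. becomes a prefix code after permuting the letters inside its words. However, De Felice, Gilburg, Perrin and Reutenauer \cite{dgpr} have recently presented a finite maximal code which is not commutatively prefix.

Let $M_{n,m}$ be the number of all maximal codes with $m$ words. The lower bound for $\rho_{n,L}$ from \cite{w2} gives $M_{n,m}\leq\exp(O(m^2))$, and we have not found even an exponential upper bound in the literature. Our main result is an asymptotic formula. Put
$$
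\beta_n:=\sqrt{\gamma_{2n-1}}.
$$
Since $\gamma_{2n-1}<e(2n-1)<4n^2\leq\gamma_n^2$, we have $\beta_n<\gamma_n$. For example, $\beta_2=\frac32\sqrt3=2.598\ldots$ and $\gamma_2=4$.

\begin{theorem}\label{tmain}
For every $n\geq 2$ there is a constant $c_n$ such that for all $t\geq 1$
$$
|M_{n,m}-2F_{n,t}|\leq\beta_n^t\exp\left(c_n\sqrt m\log^2m\right).
$$
In particular, $M_{n,m}\sim 2F_{n,t}$ as $t\to\infty$, and $M_{2,m}=\frac2m\binom{2m-2}{m-1}+O(2.6^m)$.
\end{theorem}

Let $E_{n,m}$ be the number of maximal codes with $m$ words which are neither prefix nor suffix, and let $B_{n,m}$ be the number of those which are bifix. Reversal of words exchanges prefix and suffix codes, so
$$
M_{n,m}=2F_{n,t}-B_{n,m}+E_{n,m}.
$$
Thus Theorem~\ref{tmain} is a consequence of the next result, which also shows that $\beta_n$ is the right base for $E_{n,m}$.

\begin{theorem}\label{tmix}
For every $n\geq 2$ there is a constant $c_n$ such that for all $t\geq 1$
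$$
E_{n,m}+B_{n,m}\leq\beta_n^t\exp\left(c_n\sqrt m\log^2m\right).
$$
If $t\geq 4$ is even, then $E_{n,m}\geq F_{2n-1,\,t/2-1}$. Hence $\limsup_{t\to\infty}E_{n,m}^{1/t}=\beta_n$.
\end{theorem}

In particular, the counterexamples to Sch\"utzenberger's conjecture are exponentially rare.

\begin{corollary}
Let $n\geq 2$ be fixed. All maximal codes with $m$ words, except for a proportion at most $(\beta_n/\gamma_n)^{t+o(t)}$, satisfy the factorization conjecture and are commutatively prefix.
\end{corollary}

We also obtain the typical value of Woryna's ratio.

\begin{corollary}\label{chalf}
Let $n\geq 2$ be fixed, and let $L$ be the length distribution of a code chosen uniformly among the maximal codes with $m$ words. Then the expected value of $|\rho_{n,L}-1/2|$ is at most $(\beta_n/\gamma_n)^{t+o(t)}$.
\end{corollary}
\begin{proof}[of Corollary~\ref{chalf}]
Suppose that there are $u_L$ codes with length distribution $L$, of which $b_L$ are bifix and $e_L$ are neither prefix nor suffix. Then $u_L=2\rho_{n,L}u_L-b_L+e_L$, so $u_L|\rho_{n,L}-1/2|\leq(b_L+e_L)/2$. It remains to sum over all $L$ (up to the order of terms), divide by $M_{n,m}\geq F_{n,t}$, and apply Theorem~\ref{tmix}.\qed
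\end{proof}

The ratio does not tend to $1/2$ uniformly in $L$ (see Remark~\ref{rthird}). Nevertheless, our last result holds for every distribution with Kraft sum 1. It is a counting form of the Kraft--McMillan theorem: up to a subexponential factor, there are as many prefix codes with the given lengths as there are codes.

\begin{theorem}\label{tall}
For every $n\geq 2$ there is a constant $c_n$ such that every sequence $L$ of $m$ positive integers with $\sigma_n(L)=1$ satisfies
$$
\rho_{n,L}\geq\exp\left(-c_n\sqrt m\log^2m\right).
$$
\end{theorem}

By the upper bound $(1+1/n)^{1-m}$ from \cite{w2}, the assumption $\sigma_n(L)=1$ cannot be dropped.

The proofs use Theorem~\ref{treu} with no assumption on the signs or sizes of the coefficients. In Section~\ref{s2}, we show that one of the polynomials $P$, $S$ has $O(\sqrt m)$ terms. In Section~\ref{s3}, we attach to every word $x$ a polynomial $R_x$, which can be computed before one knows whether $x\in C$. A few coefficients of $R_x$ are often enough to exclude $x$ from $C$. The words of $S$ may be too long to be written down cheaply, and in Section~\ref{s4} we show how to count the codes without writing them down. Two different choices of the coefficients then give Theorem~\ref{tall} in Section~\ref{s5} and Theorem~\ref{tmix} in Section~\ref{s6}.

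Two ideas in Section~\ref{s4} are borrowed. Equations between words of known lengths are treated as linear equations, as in the work of Saarela \cite{saa}. The number of possible zero patterns is bounded by the argument of R\'onyai, Babai and Ganapathy \cite{rbg}.

We do not know whether $\rho_{n,L}$ is bounded away from zero on the distributions with Kraft sum 1. We also do not determine the growth rate of $E_{n,m}$ along odd values of $t$.

\section{The size of a factorization}\label{s2}

We write $G(w)$ for the coefficient of a word $w$ in a polynomial or series $G$, and $\supp G$ for the set of words with non-zero coefficients. The empty word $\epsilon$ is the unit of $\mathbb Z\langle X\rangle$.

Let $C$ be a maximal code with $m$ words. The constant terms in (\ref{fac}) give $P(\epsilon)S(\epsilon)=1$. After changing both signs if necessary, we have $P(\epsilon)=S(\epsilon)=1$, and we call such a pair $(P,S)$ a {\it factorization} of $C$. The degrees in (\ref{fac}) give $\deg P+\deg S+1\leq t$.

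Let $T_P$ be the tree of all prefixes of the words of $\supp P$, and let $T_S$ be the tree of all suffixes of the words of $\supp S$. The leaves of these trees belong to $\supp P$ and $\supp S$, respectively.

\begin{lemma}\label{luniq}
Let $p\in\supp P$, $s\in\supp S$ and $a\in X$ satisfy $pa\notin T_P$ and $as\notin T_S$. Then $pas\in C$ and $P(p)S(s)=1$. Different triples $(p,a,s)$ of this kind give different code words.
\end{lemma}
\begin{proof}
Suppose that $pas=p'a's'$ with $p'\in\supp P$, $s'\in\supp S$ and $a'\in X\cup\{\epsilon\}$. The assumptions give $|p'|\leq|p|$ and $|s'|\leq|s|$, and hence $(p',a',s')=(p,a,s)$. Thus the coefficient of the non-empty word $pas$ in $C-1$ is the non-zero number $P(p)S(s)$, which must be 1.\qed
\end{proof}

\begin{proposition}\label{psparse}
Every factorization $(P,S)$ of a maximal code with $m$ words satisfies $|\supp P|\cdot|\supp S|\leq 46nm$.
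\end{proposition}
\begin{proof}
Let $P'$ be the set of those $p\in\supp P$ for which there is a letter $a_p$ with $pa_p\notin T_P$. Let $S'$ be the set of those $s\in\supp S$ for which there is a letter $b_s$ with $b_ss\notin T_S$. We fix such letters $a_p$ and $b_s$. Let $\lambda$ and $\lambda'$ be the numbers of leaves of $T_P$ and $T_S$. The leaves of $T_P$ lie in $P'$, and every word of $\supp P\setminus P'$ has $n\geq 2$ children in $T_P$. The same holds for $S$. Therefore
\begin{equation}\label{outer}
|\supp P\setminus P'|<\lambda\leq|P'|,\qquad|\supp S\setminus S'|<\lambda'\leq|S'|.
\end{equation}

We apply Lemma~\ref{luniq} to the triples $(p,a_p,s)$ with $p\in P'$ and $s$ a leaf of $T_S$, and to the triples $(p,b_s,s)$ with $p$ a leaf of $T_P$ and $s\in S'$. This gives $|P'|\lambda'\leq m$ and $\lambda|S'|\leq m$. It also shows that the numbers $P(p)$ for $p\in P'$ and $S(s)$ for $s\in S'$ are all equal to 1 or all equal to $-1$.

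By (\ref{outer}), at most $\lambda|S'|+|P'|\lambda'+\lambda\lambda'\leq 3m$ pairs of $\supp P\times\supp S$ lie outside $P'\times S'$. Each of them contributes at most $n+1$ terms to $P(X-1)S$. Hence the polynomial $G:=P'XS'-P'S'$ satisfies
$$
|\supp G|\leq m+1+3(n+1)m\leq(3n+5)m.
$$

Call a triple $(p,a,s)\in P'\times X\times S'$ {\it marked} if $a=a_p$ or $a=b_s$. By Lemma~\ref{luniq}, at most $m$ pairs $(p,s)$ satisfy $a_p=b_s$. So there are at least $2|P'||S'|-m$ marked triples.

If $x=pa_ps$, then $p$ is the longest prefix of $x$ in $T_P$, and so $x$ determines the triple. The same is true if $x=pb_ss$. Thus every word is the product of at most two marked triples, and at most $2|\supp G|$ marked triples have their product in $\supp G$. A word outside $\supp G$ has the same coefficient in $P'XS'$ as in $P'S'$. Hence at most $|P'||S'|$ triples have their product outside $\supp G$. We obtain
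$$
2|P'||S'|-m\leq 2(3n+5)m+|P'||S'|,
$$
that is, $|P'||S'|\leq(6n+11)m$. By (\ref{outer}), we finally have $|\supp P||\supp S|\leq 4(6n+11)m\leq 46nm$.\qed
\end{proof}

We call a maximal code {\it right-sparse} if it has a factorization with $|\supp S|\leq\sqrt{46nm}$. Reversing all the words in (\ref{fac}) exchanges the roles of $P$ and $S$, and so we get:

\begin{corollary}\label{csparse}
For every maximal code $C$, the code $C$ or its reversal is right-sparse.
\end{corollary}

\section{The infinite products of code words}\label{s3}

In this section, $C$ is a maximal code with $m$ words and with a factorization $(P,S)$. We put
$$
Q:=(X-1)S,
$$
so that $C-1=PQ$ and $Q(\epsilon)=-1$.

Let $X^\omega$ be the space of right-infinite words with the uniform product measure $\mu$. Let $\Omega\subseteq X^\omega$ be the set of all infinite products of words of $C$ (a classical object, see e.g. \cite{sta}), and let $\chi$ be its indicator function. The set $\Omega$ is compact, because $C$ is finite.

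For a word $w$ and a function $f$ on $X^\omega$, define $wf$ by $(wf)(w\zeta):=f(\zeta)$ for $\zeta\in X^\omega$, and $wf:=0$ outside $wX^\omega$. By linearity, this gives an action of $\mathbb Z\langle X\rangle$ on functions, and also an action by bounded operators on $L^2(\mu)$. Note that $w\chi$ is the indicator of $w\Omega$, that $\int wf=n^{-|w|}\int f$, and that $X\mathbf 1=\mathbf 1$ for the constant function $\mathbf 1$.

\begin{lemma}\label{ltile}
The following statements hold.
\begin{itemize}
\item[(a)] $X^\omega=\bigcup_{0\leq i<t}X^i\Omega$. In particular, $\mu(\Omega)>0$ and $C$ contains a power of every letter.
\item[(b)] $C\chi=\chi$ almost everywhere.
\item[(c)] $Q\chi=0$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Every prefix of $\zeta\in X^\omega$ is a factor of a product of code words. So every prefix of length at least $t$ becomes a prefix of such a product after deleting its first $i$ letters, for some $i<t$. One value of $i$ serves for infinitely many prefixes. Since $\Omega$ is closed, we get $\zeta\in X^i\Omega$. For $\zeta=b^\omega$ with $b\in X$, this gives $b^\omega\in\Omega$, so $C$ contains a power of $b$.

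(b) We have $\Omega=\bigcup_{c\in C}c\Omega$, and hence $C\chi\geq\chi$. Both sides have the same integral, since the Kraft sum is 1.

(c) By unique decodability, the series $(1-C)^{-1}$ has coefficients 0 and 1. Thus the series $\Phi:=(1-C)^{-1}P$ has bounded coefficients. By (\ref{fac}), we have $S\Phi=(1-X)^{-1}$. Let $\Phi_J$ be the part of $\Phi$ formed by the words of length less than $J$. The polynomial $S\Phi_J-\sum_{j<J}X^j$ is supported on words with lengths in $[J,J+t)$, and its coefficients are bounded independently of $J$. Consequently, the functions $f_J:=J^{-1}\Phi_J\mathbf 1$ are uniformly bounded, and $Sf_J\to\mathbf 1$ uniformly. A weak limit point $f$ of $(f_J)$ in $L^2(\mu)$ satisfies $Sf=\mathbf 1$. Hence $f\neq 0$, $Qf=0$ and $Cf=f$.

Let $g$ be any integrable function with $Cg=g$, and let $y$ be a word of length $j$. From $g=C^jg$ we get
$$
\int_{yX^\omega}g\,d\mu=\Big(\sum_{u\in C^j\cap yX^*}n^{-|u|}\Big)\int g\,d\mu.
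$$
So $g$ is determined almost everywhere by its integral. In view of (b), the function $f$ is a non-zero multiple of $\chi$, and thus $Q\chi=0$.\qed
\end{proof}

For a polynomial $G$ and a word $x$, let $x^{-1}G$ be the polynomial with coefficients $(x^{-1}G)(w):=G(xw)$. For a non-empty word $x$, we define the polynomials $H_x$, $R_x$ and the integer $h(x)$ by
\begin{equation}\label{defR}
H_x(w):=\sum_{pq=xw,\;|p|<|x|}P(p)Q(q),\qquad h(x):=H_x(\epsilon),\qquad R_x:=H_x+h(x)Q.
\end{equation}
They depend on $P$ only through the words shorter than $x$. We have $R_x(\epsilon)=0$, and every word of $\supp R_x$ is a non-empty suffix of a word of $\supp Q$.

The equality $C-1=PQ$ gives $x^{-1}C=H_x+(x^{-1}P)Q$. Taking the constant terms, and then substituting $R_x$ for $H_x$, we obtain
\begin{gather}
P(x)=h(x)-C(x),\label{rec}\\
x^{-1}C=R_x+(x^{-1}P-h(x))Q.\label{res}
\end{gather}
By (\ref{res}) and Lemma~\ref{ltile}(c),
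\begin{equation}\label{act}
R_x\chi=(x^{-1}C)\chi\quad\mbox{almost everywhere.}
\end{equation}
The right-hand side of (\ref{act}) takes non-negative integer values, and it is at least $\chi$ if $x\in C$.

\section{Counting codes by means of tests}\label{s4}

Let $l:=|\supp S|$. The $(n+1)l$ words $as$ with $a\in X\cup\{\epsilon\}$ and $s\in\supp S$ will be called the {\it $Q$-words}. We regard them as a list indexed by the pairs $(a,s)$. They have length at most $t$, and they include all the words of $\supp Q$. A {\it progression} is a set of words $\{y,yz,\ldots,yz^i\}$, where $y\neq\epsilon$, $i\geq 0$, and $z=\epsilon$ exactly when $i=0$.

\begin{definition}
Let $W$ be a set of non-empty suffixes of $Q$-words. A non-empty word $x$ passes
\begin{itemize}
\item the {\it sum test} with the set $W$, if $\sum_{w\in W}R_x(w)\neq 0$;
\item the {\it branching test} with the set $W$, if for every letter $b$ there are at least two words $w\in W$ which begin with $b$ and satisfy $R_x(w)\neq 0$.
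\end{itemize}
A test is {\it valid} if all the words of $C$ pass it. For a $Q$-word $q$, let $W_q$ be the set of those words of $W$ which are suffixes of $q$. The test has {\it size at most $d$} if $l\leq d$ and the $(n+1)l$ sets $W_q$ can be written as unions of progressions, with at most $d$ progressions used altogether.
\end{definition}

We denote by $r_j$ the number of code words of length $j$, and by $K_j$ the number of all words of length $j$ which pass a given test.

\begin{proposition}\label{pcount}
Let $\mathcal F$ be a family of maximal codes with $m$ words. Suppose that for each of them we are given a factorization and a valid test of size at most $d$.
\begin{itemize}
\item[(i)] If for each $C\in\mathcal F$ at most $k$ words outside $C$ pass the test, then $|\mathcal F|\leq(md)^{O(d)}\binom{m+k}{m}$.
\item[(ii)] If all the codes in $\mathcal F$ have the same length distribution and each of them satisfies $\prod_{j=1}^t\binom{K_j}{r_j}\leq A$, then $|\mathcal F|\leq(md)^{O(d)}A$.
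\end{itemize}
\end{proposition}
\begin{proof}
We attach to each code three objects: a frame, a message and a sequence of answers. We bound the number of possibilities for each of them, and then show that together they determine the code.

\medskip
{\it Step 1: the frame.} Let $C\in\mathcal F$. Enumerate $\supp S=\{s_1,\ldots,s_l\}$ and fix decompositions of the sets $W_q$ into progressions. The {\it base words} are $s_1,\ldots,s_l$ and the words $y,z$ of all these progressions. The {\it frame} of $C$ consists of:
\begin{itemize}
\item the type of the test, the number $l$, and the number of progressions in each $W_q$;
\item the number of terms and the first letter of $y$ for each progression;
\item the lengths of all base words.
\end{itemize}
There are $(md)^{O(d)}$ possible frames.

Identify $X$ with $\{0,\ldots,n-1\}$, and let $[u]$ be the integer with base $n$ expansion $u$. Let $\theta\in\mathbb Q^D$ be the vector formed by the numbers $[u]$ for all base words $u$ and by the coefficients $S(s_1),\ldots,S(s_l)$. Here $D\leq 4d$, and $D$ is determined by the frame.

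A {\it name} of a word $u$ consists of the integer $|u|$ and a polynomial of degree at most 1 in $D$ variables whose value at $\theta$ is $[u]$. Since $[uv]=n^{|v|}[u]+[v]$, names of $u$ and $v$ yield a name of $uv$, and names of $uv$ and $v$ yield a name of $u$. Thus the frame provides names of the letters, of the $Q$-words, and of the elements of each $W_q$. Two named words of the same length are equal if and only if the difference of their polynomials vanishes at $\theta$.

\medskip
{\it Step 2: the message and the answers.} We describe a deterministic procedure which knows the frame and reads a message. It does not know $\theta$, but it may ask whether a polynomial vanishes at $\theta$. In particular, it can compare named words. It first removes the repetitions from the list of elements of $W$, and then works in stages $j=1,\ldots,t$.

Before stage $j$, the procedure has names of all the words of $C$ and of $\supp P$ which are shorter than $j$. For each such $p\in\supp P$, it also has a polynomial of degree at most $|p|$ whose value at $\theta$ is $P(p)$. At the start, only $p=\epsilon$ with $P(\epsilon)=1$ is present.

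Suppose that a word $x$ of length $j$ passes the test or satisfies $h(x)\neq 0$. Then $H_x(w)\neq 0$ for some $w\in W\cup\{\epsilon\}$. By (\ref{defR}), we have
$$
x=pv,\quad\mbox{where }p\in\supp P,\;\;|p|<j,\;\;vw=q\mbox{ is a $Q$-word},\;\;w\in W_q\cup\{\epsilon\}.
$$
The procedure names all the words of length $j$ of this form, in a fixed order, and removes the repetitions. By validity of the test and by (\ref{rec}), no other word of length $j$ belongs to $C$ or to $\supp P$.

For each listed word $x$ and each $w\in W\cup\{\epsilon\}$, the procedure compares $xw$ with all products $pq$, where $p\in\supp P$, $|p|<j$ and $q$ is a $Q$-word. It also compares $w$ with all $Q$-words. By (\ref{defR}), this gives polynomials of degree at most $j$ and $j+1$ whose values at $\theta$ are $h(x)$ and $R_x(w)$, respectively. Further questions reveal the $K_j$ words which pass the test. The message tells which of them belong to $C$. Now (\ref{rec}) gives a polynomial for $P(x)$, and one more question for each $x$ shows whether $x\in\supp P$. This ends stage $j$.

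After stage $t$, the procedure compares with each other all the code words and all the products $pq$, where $p\in\supp P$ and $q$ is a $Q$-word.

In case (i), the message has one bit for each word which passes the test, equal to 1 for the code words. We pad it with zeros to length $m+k$, so there are at most $\binom{m+k}{m}$ messages. In case (ii), the numbers $r_j$ are known, and the message is an integer in $[0,A)$ written in mixed radix. Namely, at stage $j$ the procedure divides this integer by $\binom{K_j}{r_j}$, uses the remainder to select an $r_j$-element subset of the $K_j$ words, and keeps the quotient for the next stage. So there are at most $\lceil A\rceil$ messages.

\medskip
{\it Step 3: the number of sequences of answers.} By Proposition~\ref{psparse}, we have $|\supp P|=O(m)$. Hence the procedure asks at most $T=(md)^{O(1)}$ questions, each about a polynomial of degree at most $t+1$.

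Fix the frame and the message. Then the next question, or the decision to stop, is determined by the previous answers. Suppose that the codes with this frame and this message produce $N$ different sequences of answers. Order these sequences lexicographically, with ``zero'' before ``non-zero'', and let $\theta_i$ be the vector of a code producing the $i$-th sequence. Let $g_i$ be the product of the polynomials which received the answer ``non-zero'' in the $i$-th run. Then $g_i(\theta_i)\neq 0$. If $i'<i$, then the first question on which the two runs differ concerns a factor of $g_i$ which vanishes at $\theta_{i'}$, and so $g_i(\theta_{i'})=0$. Thus $g_1,\ldots,g_N$ are linearly independent, and
$$
N\leq\binom{T(t+1)+D}{D}=(md)^{O(d)}.
$$

\medskip
{\it Step 4: the three objects determine the code.} Let $C$ and $\widetilde C$, with factorizations $(P,S)$ and $(\widetilde P,\widetilde S)$, have the same frame, message and answers. Then the two runs of the procedure are identical. This gives length-preserving bijections $p\mapsto\widetilde p$, $s\mapsto\widetilde s$ and $c\mapsto\widetilde c$ from $\supp P$, $\supp S$ and $C$ onto $\supp\widetilde P$, $\supp\widetilde S$ and $\widetilde C$. Because of the final comparisons, for all $a,a'\in X\cup\{\epsilon\}$ we have
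$$
pas=p'a's'\iff\widetilde pa\widetilde s=\widetilde p'a'\widetilde s',\qquad\quad pas=c\iff\widetilde pa\widetilde s=\widetilde c.
$$
Therefore we can define a function $\psi$ on the words of the form $pas$ by
$$
\psi(pas):=\begin{cases}n^{-|pas|},&\mbox{if }pas=\widetilde pa\widetilde s,\\0,&\mbox{otherwise.}\end{cases}
$$
The equality $pas=\widetilde pa\widetilde s$ holds exactly when $p=\widetilde p$ and $s=\widetilde s$. Extending $\psi$ linearly and applying it to (\ref{fac}), we get
$$
\sum_{c=\widetilde c}n^{-|c|}-1=\Big(\sum_{p=\widetilde p}P(p)n^{-|p|}\Big)\Big(n\cdot\frac1n-1\Big)\Big(\sum_{s=\widetilde s}S(s)n^{-|s|}\Big)=0.
$$
Thus the code words with $c=\widetilde c$ already have Kraft sum 1. Hence $c=\widetilde c$ for all $c\in C$, and $C=\widetilde C$. Multiplying the numbers of frames, messages and sequences of answers, we obtain (i) and (ii).\qed
\end{proof}

\section{The lower bound for $\rho_{n,L}$ -- the proof of Theorem~\ref{tall}}\label{s5}

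Let $L$ have $m$ terms and Kraft sum 1, and let $r_j$ of its terms be equal to $j$. For $1\leq j\leq t$, put
$$
N_j:=n^j\Big(1-\sum_{i<j}r_in^{-i}\Big)=\sum_{i\geq j}r_in^{j-i}.
$$
This is the number of nodes at level $j$ in the tree of any prefix code with length distribution $L$, so $\sum_jN_j=nt$. Choosing the code words level by level (see \cite[Section~2]{w1}), we see that the number of these prefix codes is
$$
\Pi:=\prod_{j=1}^t\binom{N_j}{r_j}\leq 2^{nt}.
$$

\begin{lemma}\label{lsum}
Let $C$ be a code with length distribution $L$ and with a factorization $(P,S)$, and let $l=|\supp S|$. Then $C$ has a valid sum test of size $O(l\log m)$ such that $\prod_{j=1}^t\binom{K_j}{r_j}\leq e\Pi$.
\end{lemma}
\begin{proof}
Choose $\zeta\in\Omega$ at random, according to the measure $\mu$ conditioned on $\Omega$. Let $W$ be the set of all non-empty suffixes $w$ of $Q$-words such that $\zeta\in w\Omega$. By (\ref{act}), almost surely for all $x\neq\epsilon$
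$$
\sum_{w\in W}R_x(w)=(R_x\chi)(\zeta)=\big((x^{-1}C)\chi\big)(\zeta).
$$
The last number is a non-negative integer, and it is positive for $x\in C$. Hence, almost surely, the sum test with the set $W$ is valid, and in particular $K_j\geq r_j$. The probability that $\zeta\in w\Omega$ is at most $n^{-|w|}$, and so
$$
\mathbb E K_j\leq\sum_{x\in X^j}\;\sum_{w\colon xw\in C}n^{-|w|}=N_j.
$$
The function $K\mapsto\log\binom Kr=\sum_{i=0}^{r-1}\log\frac{K-i}{r-i}$ is non-negative, non-decreasing and concave on $[r,\infty)$. By Jensen's inequality, the non-negative random variable $Z:=\sum_j\log\binom{K_j}{r_j}$ satisfies $\mathbb EZ\leq\log\Pi$.

The $Q$-words have at most $(n+1)l$ suffixes of each length. So the probability that $W$ contains a word longer than $j_0$ is at most $(n+1)ln^{-j_0}$. Since $l=O(m)$, we can choose $j_0=O(\log m)$ so that this probability is at most $1/(nt+1)$. On the complementary event, the conditional expectation of $Z$ is at most
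$$
\Big(1+\frac{1}{nt}\Big)\log\Pi\leq\log\Pi+1.
$$
Thus for some $\zeta$ the test is valid, $Z\leq\log\Pi+1$, and $W$ consists of prefixes of $\zeta$ of length at most $j_0$. Using one-element progressions, we see that this test has size at most $(n+1)lj_0$.\qed
\end{proof}

{
\renewcommand{\thetheorem}{\ref{tall}}
\begin{theorem}
For every $n\geq 2$ there is a constant $c_n$ such that every sequence $L$ of $m$ positive integers with $\sigma_n(L)=1$ satisfies $\rho_{n,L}\geq\exp(-c_n\sqrt m\log^2m)$.
\end{theorem}
\addtocounter{theorem}{-1}
}
\begin{proof}[of Theorem~\ref{tall}]
By Lemma~\ref{lsum}, Proposition~\ref{pcount}(ii) applies to the family of right-sparse codes with length distribution $L$, with $d=O(\sqrt m\log m)$ and $A=e\Pi$. So this family has at most $\Pi\exp(O(\sqrt m\log^2m))$ members. By Corollary~\ref{csparse}, it contains at least half of all the codes with length distribution $L$.\qed
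\end{proof}

\begin{remark}\label{rthird}
The ratio can stay away from $1/2$ for arbitrarily large $m$. Let $X=\{0,1\}$, $k\geq 3$ and $Y:=\{1\}\cup 0X^{k-1}$. For each $w\in 0X^{k-1}$, the set $(Y\setminus\{w\})\cup Yw$ is a suffix code over the prefix code $Y$, and hence it is a code. Its length distribution $L$ has Kraft sum 1 and consists of the lengths $1,k,k+1,2k$ with multiplicities $1,2^{k-1}-1,1,2^{k-1}$. This code is neither prefix nor suffix. Exchanging the letters and reversing the words, we obtain $2^{k+1}$ different codes of this kind. There are also $\Pi=2^{k+1}$ prefix codes and as many suffix codes. None of them is bifix, since a maximal bifix code containing a letter is equal to $X$. Hence $\rho_{2,L}\leq 1/3$.
\end{remark}

\section{The number of maximal codes -- the proof of Theorem~\ref{tmix}}\label{s6}

All the upper bounds in this section will be expressed through the number
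$$
\Gamma:=\binom{m+\lfloor t/2\rfloor}{m}=O(\beta_n^t),
$$
where the estimate follows from Stirling's formula.

For a letter $b$ and an integer $j\geq 1$, let
$$
Y_{b,j}:=\{b^j\}\cup\{ab^i\colon a\in X\setminus\{b\},\;0\leq i<j\}.
$$
This is a suffix code with $j(n-1)+1$ words and Kraft sum 1, and $Y_{b,1}=X$. A word is a product of elements of $Y_{b,j}$ if and only if the length of its initial run of $b$'s is divisible by $j$. We call a maximal code $C$ {\it special} if, for some $b$ and $j$, it is contained in $Y_{b,j}^*$ and is a prefix code over the alphabet $Y_{b,j}$. By maximality, $C$ is then the set of leaves of a full $|Y_{b,j}|$-ary tree, which has $m$ leaves and therefore $t/j$ internal nodes.

\begin{lemma}\label{lthree}
Let $C$ be a maximal code which is not special. Then for every letter $b$ there are $\zeta_1,\zeta_2,\zeta_3\in\Omega\cap bX^\omega$ such that no set $w\Omega$ with $w\neq\epsilon$ contains all three of them.
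\end{lemma}
\begin{proof}
By Lemma~\ref{ltile}(a), we have $b^N\in C$ for some $N\geq 1$, and $a^\omega\in\Omega$ for every letter $a$. So there is a least $j\geq 1$ such that some $\zeta_2\in\Omega$ has an initial run of $b$'s of length exactly $j$. Put $\zeta_1:=b^\omega$. Suppose that $\zeta_1,\zeta_2\in w\Omega$ and $w\neq\epsilon$. Then $w=b^i$ with $1\leq i\leq j$, and $\Omega$ contains a word with an initial run of length $j-i$. The minimality of $j$ gives $w=b^j$. Hence it suffices to find $\zeta_3\in\Omega\cap bX^\omega$ outside $b^j\Omega$.

Suppose that there is no such $\zeta_3$. This means that
\begin{itemize}
\item[$(*)$] every word of $\Omega$ which begins with $b$ begins with $b^j$, and it stays in $\Omega$ when this prefix is deleted.
\end{itemize}
Let $\zeta\in X^\omega$ begin with a letter other than $b$. Lemma~\ref{ltile}(a), applied to $b^t\zeta$, gives $b^i\zeta\in\Omega$ for some $i$. Repeated use of $(*)$ then gives $\zeta\in\Omega$. Further, for every $\zeta\in\Omega$ we have $b^{Nj}\zeta\in\Omega$, and so $b^j\zeta\in\Omega$ by $(*)$. These two facts show that $y\Omega\subseteq\Omega$ for all $y\in Y_{b,j}$.

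If $c\in C$ and $a\neq b$, then $ca^\omega\in\Omega$. By $(*)$, the initial run of $b$'s in $c$ has length divisible by $j$. Thus $C\subseteq Y_{b,j}^*$. Finally, if $c,c'\in C$ and $c'=cy$ with a non-empty $y\in Y_{b,j}^*$, then $c'\Omega\subseteq c\Omega$. This gives $C\chi\geq 2$ on a set of positive measure, contrary to Lemma~\ref{ltile}(b). Hence $C$ is special, a contradiction.\qed
\end{proof}

The next lemma is a standard consequence of the theorem of Fine and Wilf \cite{fw}: if a word $v$ has periods $\pi$ and $\pi'$ with $\pi+\pi'\leq|v|$, then it has the period $\gcd(\pi,\pi')$.

\begin{lemma}\label{lprog}
Let $\zeta\in X^\omega$ and $|q|\leq t$. The non-empty prefixes of $\zeta$ which are suffixes of $q$ form a union of at most $1+\log_2t$ progressions.
\end{lemma}
\begin{proof}
Consider those of these words whose lengths lie in $[2^i,2^{i+1})$. Let $v$ be the longest of them, and let $\pi_0$ be its least period. The others are exactly the proper prefixes of $v$ of length at least $2^i$ which are also suffixes of $v$. So they are the prefixes of length $|v|-\pi\geq 2^i$, where $\pi$ is a period of $v$. Such a period is less than $|v|/2$, and hence it is a multiple of $\pi_0$. Conversely, every multiple of $\pi_0$ less than $|v|$ is a period. Thus the words under consideration form one progression.\qed
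\end{proof}

\begin{proposition}\label{pbranch}
Let $C$ be a maximal code with $m$ words which is not special, let $(P,S)$ be its factorization, and let $l=|\supp S|$. Then $C$ has a valid branching test of size $O(l\log m)$ which is passed by at most $t/2$ words outside $C$.
\end{proposition}
\begin{proof}
For each letter, take the three infinite words from Lemma~\ref{lthree}. Let $W$ be the set of all non-empty prefixes of these $3n$ words which are suffixes of $Q$-words. By Lemma~\ref{lprog}, the branching test with the set $W$ has size $O(l\log m)$.

Let $x\in C$. By (\ref{act}), we have $R_x\chi\geq\chi$ almost everywhere. So the closed set $\bigcup_{w\in\supp R_x}w\Omega$ contains almost all of $\Omega$. Every non-empty relatively open subset of $\Omega$ contains $u\Omega$ for some $u\in C^*$, and thus has positive measure. Hence the above closed set contains all of $\Omega$. In particular, each of the three words chosen for a letter $b$ lies in $w\Omega$ for some $w\in\supp R_x$. Such a word $w$ is non-empty, begins with $b$, and belongs to $W$. By Lemma~\ref{lthree}, at least two different words $w$ are needed. Thus the test is valid.

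Now let $x\notin C$ pass the test, and let $b$ be a letter. We claim that at least two code words begin with $xb$. Suppose first that $xb\in T_P$. Take a leaf $p$ of $T_P$ which begins with $xb$, and any leaf $s$ of $T_S$. By Lemma~\ref{luniq}, the $n$ words $pas$ with $a\in X$ belong to $C$. Suppose next that $xb\notin T_P$. By (\ref{rec}), we have $h(x)=P(x)$. So the support of $x^{-1}P-h(x)$ consists of non-empty words which do not begin with $b$. By (\ref{res}), the polynomials $x^{-1}C$ and $R_x$ then agree on all the words beginning with $b$. Since $x$ passes the test, the claim follows.

Consider the tree of all words which are prefixes of at least two code words. No code word begins with two different leaves of this tree, so there are at most $m/2$ leaves. By the claim, every word $x\notin C$ which passes the test has $n$ children in this tree. If there are $k$ such words, then the tree has at least $(n-1)k+1$ leaves. Therefore $(n-1)k+1\leq m/2$, and (\ref{mt}) gives $k\leq t/2$.\qed
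\end{proof}

It remains to count the bifix codes. The function $\delta$ in the next proof is the classical indicator of a bifix code, and $\Delta$ is its degree (see \cite[Chapter~6]{bpr}). We verify the few properties that we need.

\begin{lemma}\label{lbifix}
$B_{n,m}\leq t\,\Gamma$.
\end{lemma}
\begin{proof}
Let $C$ be a maximal code with $m$ words which is bifix. Let $U$ be the set of words with no prefix in $C$. These are the $t$ internal nodes of the tree of $C$, and they are shorter than $t$. For a word $x$, let $\delta(x)$ be $|x|+1$ minus the number of occurrences of code words as factors of $x$. Since $C$ is prefix, $\delta(x)$ is the number of suffixes of $x$ (including $\epsilon$ and $x$) which belong to $U$. Thus, for a letter $a$,
$$
\delta(ax)=\begin{cases}\delta(x)+1,&\mbox{if }ax\in U,\\\delta(x),&\mbox{otherwise.}\end{cases}
$$
In particular, $\delta(ux)=\delta(x)$ for all $u$ whenever $|x|\geq t$. Since $C$ is also suffix, we have by symmetry $\delta(xu)=\delta(x)$ for such $x$. Hence $\delta$ takes one value $\Delta$ on all the words of length at least $t$, and $\delta(x)\leq\Delta\leq t$ for all $x$.

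We record $\Delta$ and describe the tree of $C$ level by level. Let $x\in UX$ be the current node, and write $x=ax'$ with $a\in X$. The value $\delta(x')$ is known from the previous levels. If $\delta(x')=\Delta$, then $x\notin U$, so $x\in C$ and nothing has to be recorded. Otherwise we record the bit 1 if $x\in C$, and the bit 0 if $x\in U$.

At most $t\leq m$ zeros are recorded. If $x$ receives the bit 1, then $\delta(x)=\delta(x')<\Delta=\delta(b^tx)$ for every letter $b$. So for every letter $b$ there is $i\geq 1$ with $b^ix\in U$. A word has at most one suffix in $C$, and hence different pairs $(x,b)$ give different words of $U$. Thus at most $t/n\leq t/2$ ones are recorded. After padding, the record has exactly $m$ zeros and $\lfloor t/2\rfloor$ ones. Together with $\Delta$, it determines $C$.\qed
\end{proof}

{
\renewcommand{\thetheorem}{\ref{tmix}}
\begin{theorem}
For every $n\geq 2$ there is a constant $c_n$ such that $E_{n,m}+B_{n,m}\leq\beta_n^t\exp(c_n\sqrt m\log^2m)$ for all $t\geq 1$. If $t\geq 4$ is even, then $E_{n,m}\geq F_{2n-1,\,t/2-1}$. Hence $\limsup_{t\to\infty}E_{n,m}^{1/t}=\beta_n$.
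\end{theorem}
\addtocounter{theorem}{-1}
}
\begin{proof}[of Theorem~\ref{tmix}]
By Corollary~\ref{csparse}, at least half of the codes counted by $E_{n,m}$ are right-sparse. We split these into special and non-special ones.

A special code which is not prefix is the set of leaves of a full tree over some $Y_{b,j}$ with $2\leq j\leq t$. This tree is determined by the order in which its $m$ leaves and $t/j\leq t/2$ internal nodes appear in a depth-first traversal. So there are at most $nt\,\Gamma$ such codes.

By Proposition~\ref{pbranch}, we can apply Proposition~\ref{pcount}(i) to the non-special right-sparse codes, with $d=O(\sqrt m\log m)$ and $k=\lfloor t/2\rfloor$. So their number is at most $\Gamma\exp(O(\sqrt m\log^2m))$. Together with Lemma~\ref{lbifix} and $\Gamma=O(\beta_n^t)$, this proves the upper bound.

Now let $t\geq 4$ be even, and let $a\neq b$ be letters. The code $Y:=Y_{b,2}$ has $2n-1$ words, among them $a$, $ab$ and $bb$. Consider the full trees over $Y$ with $t/2$ internal nodes in which $a$ is the only internal child of the root. There are $F_{2n-1,\,t/2-1}$ of them. Since $Y$ is a code with Kraft sum 1, their sets of leaves give different maximal codes over $X$, each with $(2n-2)t/2+1=m$ words. Such a code contains $bb$. If $p\neq\epsilon$ is a deepest internal node of the tree, then the code also contains $pa$, $pab$ and $pbb$. Hence it is neither prefix nor suffix. This proves the lower bound, and the last claim follows from $F_{2n-1,\,t/2-1}=\Theta(t^{-3/2}\beta_n^t)$.\qed
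\end{proof}

\end{document}
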